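# Model-Checking Past LTL over Flat Counter Systems Needs Nearly Quadratic Nondeterministic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demri, Dhar and Sangnier proved that model-checking flat counter systems against LTL with past operators and linear counter constraints is NP-complete. We ask how fast the nondeterministic algorithm can be made. Without any complexity assumption, we show that for some constant $c$, no nondeterministic random access machine solves the problem in time $O(N^2/\log^c N)$. Here $N$ is the input length, with integers in binary. The bound already holds for two counters, no guards, cycles that are self-loops, and future formulae of temporal depth two. Conversely, if the number of counters is fixed and all cycles are self-loops, we solve the problem for the full logic and arbitrary guards in nondeterministic time $O(N^{2+\varepsilon})$, for every $\varepsilon>0$. For such systems with any fixed number $d\ge2$ of counters, the optimal exponent is therefore exactly 2.

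## 1. Introduction

**Flat counter systems.** A counter system is flat when each control state lies on at most one simple cycle. Kuhtz and Finkbeiner [16] showed that existential LTL model-checking is NP-complete for flat systems without counters. Demri, Dhar and Sangnier [8] proved that it stays in NP when counters, past operators and linear constraints are added. Later work treats other specification languages [9], richer loops [4, 14] and encodings for SMT solvers [7].

**Beyond NP-completeness.** On inputs of length $N$, the algorithm of [8] guesses up to $5N^3$ iteration counts, whose bit length is bounded by a polynomial of degree 9. NP-completeness does not tell us how much of this cost is necessary. The hardness proofs in [8, 16] start from SAT, which can be solved in nondeterministic quasi-linear time. They leave open whether model-checking can be done equally fast, for instance through a quasi-linear translation into SAT. To our knowledge, no lower bound of the form $N^{1+\varepsilon}$ was known for the problem, even for deterministic algorithms.

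Unconditional polynomial lower bounds can be obtained by combining a time hierarchy theorem with a reduction whose output is much shorter than the computation it describes. This was done for games in deterministic polynomial time [1, 3]. For an NP-complete problem on automata, Grandjean [11] excluded deterministic linear time on Turing machines. We use the hierarchy method against nondeterministic algorithms.

**Our contributions.** We reduce every language in $\mathrm{NTIME}(n^2)$ to the model-checking problem of [8] in quasi-linear time (Theorem 4.3). Hence the problem needs nondeterministic time $N^2$, up to logarithmic factors (Theorem 4.4). In particular, every translation into SAT takes nearly quadratic time.

The reduction lets the formula describe a few constraints on words of about $n$ bits, and lets the system apply them about $n$ times. The difficulty is to store $n^2$ bits in two counters and read them in any order, with a constant number of loops per word. We start from an idea in the two-loop hardness proof of [8], where one loop guesses a number and another inspects it. We combine it with Gödel's coding of sequences [10] and with the coding of bits by residues modulo primes [21]. The new ingredient is a four-loop gadget that exposes a whole word and then restores both counters.

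We also prove an $O(N^{2+\varepsilon})$ upper bound when the number of counters is fixed and all cycles are self-loops (Theorem 6.4). This class contains the hard instances. An algorithm this fast cannot even write down the iteration counts of a witness run, since they may have nearly $N^3$ bits in total. Instead, we certify recursively that suitable counts exist (Theorem 5.3).

## 2. Flat Counter Systems, Past LTL and Time Bounds

We write $[i,j]$ for an interval of integers and $\tilde O(f)$ for $f\cdot(\log f)^{O(1)}$.

### 2.1 Systems and formulae

We use the definitions of [8]. An *atomic constraint* on counters $x_1,\dots,x_d$ has the form $\sum_i a_ix_i\sim b$, with $a_i\in\mathbb Z$, $b\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. A *guard* is a positive Boolean combination of atomic constraints.

A *counter system* has finitely many states, labelled by sets of propositions. Each of its finitely many transitions carries a guard and an update $u\in\mathbb Z^d$. A transition can be fired from a counter vector $x\in\mathbb N^d$ if $x$ satisfies the guard and $x+u\in\mathbb N^d$, and it leads to $x+u$. Runs are infinite.

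Let $\mathcal{CFS}$ be the class of flat counter systems. Let $\mathcal{SL}_d$ be the subclass with $d$ counters in which every simple cycle is a self-loop.

Formulae of $\mathrm{PLTL}[\mathtt C]$ are built from propositions and atomic constraints with $\neg,\wedge,\vee$ and the operators $\mathtt X,\mathtt X^{-1},\mathtt U,\mathtt S$. The formula $\alpha\,\mathtt U\,\beta$ holds at position $i$ if $\beta$ holds at some $j\ge i$ and $\alpha$ holds throughout $[i,j-1]$. The operator $\mathtt S$ is its mirror image, and $\mathtt F,\mathtt G$ are the usual abbreviations. The nesting depth of temporal operators in $\phi$ is written $td(\phi)$.

The problem $\mathrm{MC}(\mathrm{PLTL}[\mathtt C],\mathcal C)$ is defined as follows.

- **Input:** a system in $\mathcal C$, an initial configuration and a formula $\phi$ over the counters of the system.
- **Output:** does some run from this configuration satisfy $\phi$ at position 0?

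Its size $N$ is the number of bits of the input. Integers are in binary and formulae are written as trees.

We need the following consequence of the stuttering theorem.

**Proposition 2.1** ([8, Section 3]). *Let $\psi$ be a formula whose atoms are propositions, and let $m,m'\ge 2td(\psi)+5$. Then the $\omega$-words $\sigma_1s^m\sigma_2$ and $\sigma_1s^{m'}\sigma_2$ agree on $\psi$ at position 0.*

### 2.2 Machines

Algorithms run on random access machines (RAMs) with logarithmic word size and the usual instructions. The notation NTIME refers to multitape Turing machines. Two $m$-bit integers can be multiplied in time $\tilde O(m)$. We also use four classical facts.

- **(F1)** There is a constant $b$ such that a nondeterministic RAM with polynomial running time $T(n)\ge n$ can be simulated by a nondeterministic Turing machine in time $O(T\log^bT)$ [12].
- **(F2)** $\mathrm{NTIME}(n^2)\not\subseteq\mathrm{NTIME}(n^2/\log n)$ [20, 22].
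- **(F3)** Let $R\subseteq\{0,1\}^*$ be accepted in nondeterministic quasi-linear time. Given $m$, one can compute in time $\tilde O(m)$ a Boolean formula $\Phi(X,Y)$ with $|X|=m$ such that, for all $u\in\{0,1\}^m$, we have $u\in R$ iff $\Phi(u,Y)$ is satisfiable [6, 18].
- **(F4)** A sorting network with $m$ inputs and $O(m\log^2m)$ comparators can be computed in time $\tilde O(m)$ [2].

## 3. Describing Computations with Constraints on Words

We first describe a computation of length $n^2$ by an object of size $\tilde O(n)$.

**Definition 3.1.** A *word system* of arity $r$ consists of:

- integers $H\le W$;
- Boolean formulae $\Phi_1,\dots,\Phi_s$, called *templates*, over variables $b_{h,j}$ with $h\in[1,r]$ and $j\in[1,W]$;
- a list of *constraints* $\Phi_t(i_1,\dots,i_r)$, with $i_1,\dots,i_r\in[1,H]$.

A *solution* is a tuple of words $V_1,\dots,V_H\in\{0,1\}^W$ that satisfies every constraint. The constraint $\Phi_t(i_1,\dots,i_r)$ is satisfied if $\Phi_t$ is true when each $b_{h,j}$ is the $j$th bit of $V_{i_h}$.

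Each template is written once, however often it is used. The next proof combines two standard devices: cutting tapes into blocks [13] and checking memory accesses by sorting them [12].

**Lemma 3.2.** *Let $L\in\mathrm{NTIME}(n^2)$. From a word $w$ of length $n$, one can compute in time $\tilde O(n)$ a word system that has a solution iff $w\in L$. Its arity depends only on $L$, and $W=\tilde O(n)$.*

**Proof.** Let $\mathcal M$ accept $L$ within $cn^2$ steps, using $k$ two-way infinite tapes. The input occupies cells $0,\dots,n-1$ of the first tape, all heads start at cell 0, and halting configurations repeat forever.

Divide time into $cn$ *epochs* of $n$ steps. Divide each tape into *blocks* $[an,an+n-1]$. The *address* of a block consists of the tape number and $a$. During an epoch, each head stays within its starting block and the two neighbouring blocks.

We use two kinds of data, each encoded by $O(n)$ bits.

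- A *control word* contains an epoch number, a state and $k$ head positions.
- A *record* contains an address, an epoch number, and an old and a new block content. Its *key* is the pair (address, epoch number). Keys are ordered lexicographically.

Introduce variables $C_0,\dots,C_{cn}$ for control words, and variables $R_{e,h}$ for records, with $e\in[1,cn]$ and $h\in[1,3k]$. Feed the $R_{e,h}$ into a sorting network, using two fresh variables for the outputs of each comparator. Let $R'_1,R'_2,\dots$ be the variables on the output wires. We require all data to be well formed and impose six kinds of constraints.

1. $C_0$ contains epoch number 0, the initial state and the initial head positions.
2. For each $e$, the tuple $(C_{e-1},C_e,R_{e,1},\dots,R_{e,3k})$ describes an epoch:
   - the epoch numbers in $C_e$ and in the records are one more than that in $C_{e-1}$;
   - the addresses are, in a fixed order, those of the $3k$ blocks around the heads in $C_{e-1}$;
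   - some $n$ steps of $\mathcal M$ lead from $C_{e-1}$ and the old contents to $C_e$ and the new contents.
3. The state in $C_{cn}$ is accepting.
4. The outputs of each comparator are its inputs, sorted by key.
5. The old content of $R'_1$ is the initial content of its block.
6. If $R'_i$ and $R'_{i+1}$ have the same address, the old content of $R'_{i+1}$ is the new content of $R'_i$. Otherwise it is the initial content of its block.

An accepting computation gives values satisfying these constraints.

Conversely, take values satisfying them. By 1 and 2, the keys of the $R_{e,h}$ are distinct. By 4–6, the old content of a record is the new content of the latest earlier record with the same address, or the initial content if there is no such record. Induction on $e$ now gives a computation of $en$ steps that ends with the state and heads of $C_e$. At its end, each block holds the new content of its latest record up to epoch $e$, or its initial content if it has none. By 3, $w$ is accepted.

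There are $\tilde O(n)$ variables and constraints, by (F4). Each of the six relations can be checked in nondeterministic time $\tilde O(n)$, given $w$ and its arguments. Apply (F3) to each relation and substitute the bits of $w$. This gives six templates of size $\tilde O(n)$, with auxiliary variables $Y$. Give every constraint one more argument, a fresh word variable that holds its own copy of $Y$. Finally, pad all argument lists to length $3k+3$, and pad all words to a common length $W=\tilde O(n)$ with $W\ge H$. ∎

## 4. From Word Systems to Two Counters

Fix a word system as in Definition 3.1. We store all its words in one counter $x$ and read them with the help of a second counter $z$.

### 4.1 Storing the words

Let $p_1<\dots<p_W$ be the first $W$ primes, and put
$$\Pi=p_1\cdots p_W,\qquad m_i=1+i\Pi\quad(i\in[1,H]).$$
For $X\in\mathbb N$, let $\rho_i(X)=X\bmod m_i$. Let $\mathrm{word}_i(X)\in\{0,1\}^W$ be the word whose $j$th bit is 1 iff $p_j$ divides $\rho_i(X)$.

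**Lemma 4.1.** *For all $V_1,\dots,V_H\in\{0,1\}^W$, there is $X\ge m_H$ such that $\rho_i(X)<\Pi$ and $\mathrm{word}_i(X)=V_i$ for every $i$.*

**Proof.** Suppose a prime $p$ divides $m_i$ and $m_{i'}$, with $i<i'$. Then $p$ does not divide $\Pi$, so it divides $i'-i$. Hence $p<H\le W\le p_W$, and $p$ divides $\Pi$ after all. The $m_i$ are therefore pairwise coprime.

By the Chinese remainder theorem, choose $\rho_i<\Pi$ congruent to 0 modulo $p_j$ when the $j$th bit of $V_i$ is 1, and to 1 otherwise. By the same theorem, arbitrarily large $X$ satisfy $X\equiv\rho_i\pmod{m_i}$ for all $i$. ∎

### 4.2 Reading a word

The moduli $m_i$ are too long for all of them to be written in the instance. So the system supplies $i$ and the formula supplies $\Pi$.

The gadget $\mathrm{Read}(i,h)$ has eight states. Consecutive states are joined by transitions with update $(0,0)$, and all guards are true. The self-loops and labels are as follows.

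| State | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Self-loop on $(x,z)$ | $(-1,i)$ | none | $(0,1)$ | none | $(0,-1)$ | none | $(1,-i)$ | none |
| Label | | quot | $\mathrm{scan}_h$ | diag | | quot | | zero |

A traversal of the gadget is *correct* if all its positions satisfy
$$\chi=\big(\mathrm{quot}\to 0\le x-\Pi z<\Pi\big)\wedge\big(\mathrm{diag}\to x-z=0\big)\wedge\big(\mathrm{zero}\to z=0\big).$$
The condition attached to quot says that $z=\lfloor x/\Pi\rfloor$.

**Lemma 4.2.** *Consider traversals of $\mathrm{Read}(i,h)$ that start with counter values $(X,0)$.*

*(I) If a traversal is correct, then $\rho_i(X)<\Pi$ and the traversal ends with $(X,0)$. Moreover, the $j$th bit of $\mathrm{word}_i(X)$ is 1 iff $x-p_jz=0$ holds at some position in state 3.*

*(II) If $X\ge m_i$ and $\rho_i(X)<\Pi$, there is a correct traversal that takes each loop at least once.*

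**Proof.** (I) Suppose the first loop is taken $\tau$ times, and put $v=X-\tau$. The counter values in state 2 are $(v,i\tau)$. Correctness gives
$$0\le v-\Pi i\tau=X-\tau m_i<\Pi<m_i.$$
Thus $\rho_i(X)=v-\Pi i\tau<\Pi$. In particular, $v\equiv\rho_i(X)\pmod\Pi$ and $i\tau=\lfloor v/\Pi\rfloor$.

In state 3 we have $x=v$, and the condition in state 4 forces $z$ to take every value from $\lfloor v/\Pi\rfloor$ to $v$. Since $v/\Pi\le v/p_j\le v$, the equation $x-p_jz=0$ holds at one of these positions iff $p_j$ divides $v$. This is equivalent to $p_j$ dividing $\rho_i(X)$.

The condition in state 6 forces $z$ back to $\lfloor v/\Pi\rfloor=i\tau$. The condition in state 8 then forces exactly $\tau$ iterations of the last loop, which restore $(X,0)$.

(II) Put $\tau=\lfloor X/m_i\rfloor\ge1$ and $v=X-\tau$. Take the four loops $\tau$, $v-i\tau$, $v-i\tau$ and $\tau$ times. Here $v-i\tau=\rho_i(X)+i\tau(\Pi-1)\ge1$. The counters stay non-negative, and the equalities above show that the traversal is correct. ∎

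### 4.3 The lower bound

**Theorem 4.3.** *Every language in $\mathrm{NTIME}(n^2)$ has a many-one reduction to $\mathrm{MC}(\mathrm{PLTL}[\mathtt C],\mathcal{SL}_2)$ that runs in deterministic time $\tilde O(n)$. The systems produced are paths with self-loops and true guards. The formulae have temporal depth two and no past operators.*

**Proof.** Compute the word system of Lemma 3.2. The counter system consists of the following parts, joined in order by transitions with zero update.

1. An initial state with self-loop $(1,0)$. The initial counter values are $(0,0)$.
2. One *stage* for each constraint $\Phi_t(i_1,\dots,i_r)$. It consists of a state labelled $\mathrm{start}_t$, the gadgets $\mathrm{Read}(i_1,1),\dots,\mathrm{Read}(i_r,r)$, and a state labelled end.
3. A final state labelled stop, with self-loop $(0,0)$.

Obtain $\widehat\Phi_t$ from $\Phi_t$ by replacing each $b_{h,j}$ with
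$$\neg\mathrm{end}\ \mathtt U\ (\mathrm{scan}_h\wedge x-p_jz=0).\tag{1}$$
The formula is
$$\phi=\mathtt F\,\mathrm{stop}\ \wedge\ \mathtt G\chi\ \wedge\ \bigwedge_t\mathtt G(\mathrm{start}_t\to\widehat\Phi_t).$$

Consider a run satisfying $\mathtt F\,\mathrm{stop}\wedge\mathtt G\chi$, and suppose it takes the initial loop $X$ times. It traverses every gadget correctly. By Lemma 4.2(I), it enters each of them with $(X,0)$. At the start of the stage for $\Phi_t(i_1,\dots,i_r)$, formula (1) therefore holds iff the $j$th bit of $\mathrm{word}_{i_h}(X)$ is 1. So the run satisfies $\phi$ iff the words $\mathrm{word}_i(X)$ form a solution.

Conversely, given a solution, Lemmas 4.1 and 4.2(II) provide such a run whose words are that solution.

The system has $\tilde O(n)$ states, and its updates have $O(\log n)$ bits. Since $p_W=O(W\log W)$, each copy of (1) has $O(\log n)$ bits. The number $\Pi$ has $\tilde O(n)$ bits and occurs three times. A sieve and a balanced product tree compute the primes and $\Pi$ in time $\tilde O(n)$. ∎

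The runs obtained from solutions take every loop at least once. So the reduction also applies to the path schemas of [8], where this is required.

**Theorem 4.4.** *There is a constant $c$ such that no nondeterministic RAM solves $\mathrm{MC}(\mathrm{PLTL}[\mathtt C],\mathcal{CFS})$ in time $O(N^2/\log^cN)$. This remains true under all the restrictions of Theorem 4.3.*

**Proof.** By (F2), choose $L\in\mathrm{NTIME}(n^2)\setminus\mathrm{NTIME}(n^2/\log n)$. For some $a$, its reduction has running time and output length $O(n\log^an)$. Take $c=2a+b+1$, with $b$ from (F1). An algorithm as in the statement would decide $L$ on a nondeterministic RAM in time $O(n^2/\log^{b+1}n)$. By (F1), $L$ would then belong to $\mathrm{NTIME}(n^2/\log n)$, a contradiction. ∎

Since SAT is in nondeterministic quasi-linear time, we obtain the following.

**Corollary 4.5.** *For every $\varepsilon>0$, no many-one reduction from $\mathrm{MC}(\mathrm{PLTL}[\mathtt C],\mathcal{CFS})$ to SAT runs in time $O(N^{2-\varepsilon})$.*

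The construction also limits the use of small solutions. Take $H=W$, the single template $\bigwedge_jb_{1,j}$, and one constraint for each word. The resulting instance has size $N=\tilde O(W)$. Every witness run has $\rho_i(X)=0$ for all $i$. If it takes each loop at least once, then $X\ge m_1\cdots m_W>2^{W^2}$. Each gadget then has iteration counts with $\Omega(W^2)$ bits, so listing all the counts takes $N^{3-o(1)}$ bits.

## 5. Solving Chains of Inequalities

To approach quadratic time, we must establish that iteration counts exist without listing them. This is possible because each constraint on a run involves only consecutive counter vectors.

**Definition 5.1.** A *link* of width $D$ is a conjunction of at most $2D$ non-strict linear inequalities, with integer coefficients and constants, on a pair of vectors in $\mathbb N^D$. Its *size* is one plus the total number of binary digits of these integers.

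A *chain* $J$ is a non-empty sequence of links $\Lambda_1,\dots,\Lambda_s$. Its size is the sum of their sizes. A *solution* is a tuple $v=(v_0,\dots,v_s)$ such that $(v_{j-1},v_j)$ satisfies $\Lambda_j$ for all $j$. We write $\mathrm{ends}(v)=(v_0,v_s)\in\mathbb N^{2D}$. The chain $J^0$ is obtained from $J$ by replacing all constant terms with 0.

Adding a solution of $J^0$ to a solution of $J$ gives a solution of $J$. The next lemma is a variant of known decompositions of semilinear sets with small bases and few periods [5, 15].

**Lemma 5.2.** *For every $D$ there is a constant $\kappa$ with the following property. If $v$ solves a chain $J$ of width $D$ and size at most $m$, then*
$$\mathrm{ends}(v)=\mathrm{ends}(g_0)+\sum_{t=1}^{2D}\lambda_t\,\mathrm{ends}(g_t),$$
*where $g_0$ solves $J$, the vectors $g_1,\dots,g_{2D}$ solve $J^0$, and all entries of $g_0,\dots,g_{2D}$ are at most $2^{\kappa m}$. The $\lambda_t$ are natural numbers bounded by the largest entry of $\mathrm{ends}(v)$.*

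**Proof.** Write $J$ as $Av\le c$ with $v\in\mathbb N^\nu$, where $\nu\le2Dm$. Every subdeterminant of $(A\ c)$ is bounded in absolute value by the product, over all rows, of one plus the $\ell_1$-norm of the row. This product is at most $\Delta=2^m$.

The polyhedron $\{v\ge0:Av\le c\}$ is the sum of the convex hull of its vertices and the cone $\{v\ge0:Av\le0\}$. By Cramer's rule, the vertices have entries at most $\Delta$, and the cone is generated by integer vectors with entries at most $\Delta$ (see [19]). By Carathéodory's theorem,
$$v=v^*+\sum_{t=1}^{\nu}\mu_tf_t,$$
where $v^*$ lies in the convex hull, the $f_t$ are such generators or zero, and the $\mu_t\ge0$ are real. Thus $v'=v-\sum_t\lfloor\mu_t\rfloor f_t$ is a solution of $J$ with entries at most $(\nu+1)\Delta$.

Choose the lexicographically least $\lambda\in\mathbb N^\nu$ such that
$$\mathrm{ends}(v)=\mathrm{ends}(v')+\sum_t\lambda_t\,\mathrm{ends}(f_t).$$
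Put $\Gamma=(2D)!\,\Delta^{2D}$. By Cramer's rule, any $2D+1$ of the vectors $\mathrm{ends}(f_t)$ satisfy a non-trivial integer linear relation with coefficients of absolute value at most $\Gamma$. If $2D+1$ entries of $\lambda$ were at least $\Gamma$, adding or subtracting this relation would give a smaller admissible $\lambda$. So at most $2D$ entries are that large.

Let $g_0=v'+\sum_{\lambda_t<\Gamma}\lambda_tf_t$. Its entries are at most $(\nu+1)\Delta+\nu\Gamma\Delta=2^{O(m)}$. Take the remaining $f_t$ as $g_1,\dots,g_{2D}$, padding with zero vectors. If $\mathrm{ends}(g_t)=0$, set its coefficient to 0. Otherwise, the bound on its coefficient follows from non-negativity. ∎

Thus, however large a solution is, its ends can be justified by a constant number of solutions whose entries have $O(m)$ bits. We apply this recursively to parts of the chain.

**Theorem 5.3.** *For fixed $D$ and $\varepsilon>0$, solvability of chains of width $D$ and size $M$ can be decided in nondeterministic time $O(M^{1+\varepsilon})$.*

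**Proof.** Put $B=\lceil M^{\varepsilon/2}\rceil$. We first build a tree of subchains whose root is the whole chain and whose leaves are single links.

To split a subchain of size $m$ with at least two links, lay its links side by side as half-open intervals in $[0,m)$, with lengths equal to their sizes. Each link containing a point $im/B$, for $0\le i<B$, becomes a child. So does each maximal stretch of other links. There are at most $2B$ children, and each is a single link or has size at most $m/B$. The tree therefore has height at most $h=\lceil2/\varepsilon\rceil+1$.

Let $J$ be a node of size $m$, let $J^*\in\{J,J^0\}$, and let $e\in\mathbb N^{2D}$ have entries at most $2^{\kappa m}$. The procedure $\mathrm{Check}(J^*,e)$ tests $e$ directly if $J$ is a single link. Otherwise it proceeds as follows.

1. Guess the vectors at the boundaries between the children, with entries at most $2^{\kappa m}$. Together with $e$, they determine a pair of ends $e_I$ for each child $I$.
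2. For each child $I$, of size $m_I$, guess $e_0,\dots,e_{2D}\in\mathbb N^{2D}$ with entries at most $2^{\kappa m_I}$, and natural numbers $\lambda_1,\dots,\lambda_{2D}\le2^{\kappa m}$. Verify that $e_I=e_0+\sum_t\lambda_te_t$.
3. For each child $I$, call $\mathrm{Check}(I^*,e_0)$, where $I^*$ is the corresponding part of $J^*$. Also call $\mathrm{Check}(I^0,e_t)$ for $t\in[1,2D]$.

*Soundness.* If the procedure accepts, then $J^*$ has a solution with ends $e$. Indeed, by induction the recursive calls provide a solution of $I^*$ and $2D$ solutions of $I^0$. Their combination with coefficients $1,\lambda_1,\dots,\lambda_{2D}$ solves $I^*$ and has ends $e_I$. These solutions agree at the boundaries, so they can be concatenated.

*Completeness.* If $J^*$ has a solution with ends $e$ and all entries at most $2^{\kappa m}$, then the procedure can accept. Use this solution in step 1. In step 2, apply Lemma 5.2 to its restriction to each child. The induction hypothesis then applies to every call in step 3.

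By Lemma 5.2, a solvable chain has a solution with entries at most $2^{\kappa M}$. So it suffices to guess $e$ and run the procedure at the root.

*Time.* Apart from its recursive calls, a call at a node of size $m$ performs $O(B)$ arithmetic operations on $O(m)$-bit integers. Each node is visited at most $(2D+1)^h$ times, which is a constant. Nodes at the same depth are disjoint. The total time is thus $\tilde O(BM)$, which is $O(M^{1+\varepsilon})$. ∎

## 6. Model-Checking Systems with Self-Loops

### 6.1 Evaluating the formula

A run may pass through about $N^2$ stretches on which all atoms are constant. Evaluating every subformula on every stretch would take cubic time. We instead represent truth values by intervals, as in signal monitoring [17], and use the familiar device of processing only the smaller operand.

A *switch* of a sequence $f:\mathbb N\to\{0,1\}$ is a position $i\ge1$ with $f(i)\ne f(i-1)$.

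**Lemma 6.1.** *Suppose that the truth sequence of each leaf of a formula $\psi$ is given by its initial value and a finite list of switches. Let $E$ be the number of nodes of $\psi$ plus the total length of these lists. Then $\psi$ can be evaluated at position 0 with $\tilde O(E)$ operations on positions.*

**Proof.** Define the *weight* of a subformula as its number of nodes plus the number of switches listed at its leaves.

A subformula has at most as many switches as its weight. Indeed, a unary operator adds at most one switch, and every switch at a binary node is a switch of an operand. To see the latter for $\gamma=\alpha\,\mathtt U\,\beta$, suppose neither operand switches at $i$. Then
$$\gamma(i-1)=\beta(i)\vee(\alpha(i)\wedge\gamma(i))=\gamma(i).$$
The case of $\mathtt S$ is symmetric.

Store the maximal constant intervals of a sequence in a balanced search tree, with a global offset and a global negation bit. We can *search* for the interval containing a position in $O(\log E)$ operations. We can also *overwrite* an interval with a constant, merging equal neighbours. This has amortized cost $O(\log E)$, since it creates $O(1)$ intervals and each deletion can be charged to a creation. The operators $\neg,\mathtt X,\mathtt X^{-1}$ only change the negation bit, the offset and the first interval.

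At a binary node, call an operand of smaller weight *light*, and list its maximal constant intervals.

- For a conjunction, overwrite the other operand with false wherever the light one is false. Disjunction is dual.
- For $\alpha\,\mathtt U\,\beta$ with $\alpha$ light, consider each maximal true interval $[a,b]$ of $\alpha$. Search for the supremum $c$ of the positions in $[a,b+1]$ where $\beta$ holds. If there are such positions, overwrite $\beta$ with true on $[a,c]$. Both $b$ and $c$ may be infinite.
- For $\alpha\,\mathtt U\,\beta$ with $\beta$ light, consider each maximal true interval of $\beta$ that starts at some $a\ge1$. If $\alpha$ holds at $a-1$, search for the start $a'$ of that true interval of $\alpha$. Overwrite $\beta$ with true on $[a',a-1]$.
- For $\mathtt S$, use the mirror images of these two rules.

At each node, all searches are made before the overwrites. By the semantics of the operators, the modified sequence is the truth sequence of the node.

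The number of searches and overwrites is linear in the weight of the light operand. Each unit of weight belongs to at most $\log_2E$ light operands, because the weight at least doubles from a light operand to its parent. The total cost is $O(E\log^2E)$. ∎

### 6.2 The algorithm

Fix $d$, and consider an instance with a system in $\mathcal{SL}_d$ and a formula $\phi$. Every run fires a sequence
$$\delta_1^{y_1}\cdots\delta_{K-1}^{y_{K-1}}\delta_K^\omega,$$
where $\delta_1,\dots,\delta_K$ are distinct transitions forming a path from the initial state. Here $K\le N$, all $y_i\ge1$, and $y_i=1$ unless $\delta_i$ is a self-loop. The transition $\delta_K$ is a self-loop with non-negative update.

Fix such a path. A *candidate* is a choice of the $y_i$ that keeps the counters non-negative, ignoring guards. Its $i$th *phase* is the set of positions at which $\delta_i$ is fired. Let a fresh proposition $f_i$ hold exactly in that phase, and put
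$$\psi=\phi\wedge\mathtt G\bigwedge_i\big(f_i\to\mathrm{guard}(\delta_i)\big),\qquad\theta=2td(\psi)+5.$$
A candidate is a run satisfying $\phi$ iff it satisfies $\psi$.

Rewrite each atomic constraint of $\psi$ as a Boolean combination of at most two *tests* $a\cdot x\le b$, with $a\in\mathbb Z^d$ and $b\in\mathbb Z$. Then $\psi$ has $O(N)$ nodes, and its tests have $O(N)$ bits in total.

Within a phase, the values of $a\cdot x$ form an arithmetic progression, so each test changes value at most once. As in the unfolding of [8], we cut the phases at these changes. A *profile* specifies, for each phase:

- a number of consecutive *pieces*, at most one more than the number of tests;
- the initial value of each test, and the cut between pieces, if any, at which it changes;
- a *truncated length* in $[1,\theta]$ for each finite piece.

Only the last piece of phase $K$ is infinite. A phase whose transition is not a self-loop has one piece, of truncated length 1.

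A candidate *matches* a profile if its phases can be cut into pieces with the specified test values, so that each finite piece of length $\ell$ has truncated length $\min(\ell,\theta)$. Every candidate matches some profile.

The *short word* of a profile is obtained by giving each finite piece its truncated length and treating tests as propositions. Applying Proposition 2.1 to each piece shows that a matching candidate satisfies $\psi$ iff the short word does.

**Lemma 6.2.** *Given a profile, one can in time $\tilde O(N^2)$ either establish that no candidate matches it, or build a chain that is solvable iff some candidate matches it. The chain has width $d+1$ and size $O(N^2\log N)$.*

**Proof.** Let $u_i$ be the update of $\delta_i$. For each test $a\cdot x\le b$, first check that its final value can persist. This requires $a\cdot u_K\le0$ if the value is true, and $a\cdot u_K\ge0$ if it is false. If a check fails, no candidate matches.

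The vectors of the chain are pairs $(x,y)\in\mathbb N^d\times\mathbb N$. Primes denote the second vector of a link. The first link sets $x'$ to the initial counter vector. A finite piece of phase $i$ with truncated length $\ell$ contributes two links:

1. $x'=x+y'u_i$, together with $y'=\ell-1$ if $\ell<\theta$, or $y'\ge\theta-1$ if $\ell=\theta$;
2. $x'=x+u_i$.

The chain thus has vectors for the first and last positions of every finite piece, and for the first position of the infinite piece. We can impose the value of a test at any of these positions by inserting a link
$$x'=x\ \wedge\ a\cdot x\le b\qquad\text{or}\qquad x'=x\ \wedge\ a\cdot x\ge b+1.$$
For each phase and each test, impose the specified value at the first and last positions of the phase, and at the two positions adjacent to the cut of that test. Omit any of these positions that do not exist.

A matching candidate gives a solution. Conversely, a solution determines the lengths of the pieces. Each test is monotone within a phase, so the imposed values and the preliminary checks force its specified value everywhere. The counters are non-negative at both ends of each finite piece, and hence throughout it. They remain non-negative in the infinite piece because $u_K\ge0$. So we obtain a matching candidate.

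Every link has at most $2d+2$ inequalities. If $u_i$ has $s_i$ bits, the pieces of phase $i$ contribute size $O(N(s_i+\log N))$. Its tests contribute size $O(N)$, since each is imposed at most four times. As $K\le N$ and $\sum_is_i=O(N)$, the total size is $O(N^2\log N)$. The checks and the construction take time $\tilde O(N^2)$. ∎

> **Algorithm 1.**
> 1. Guess a path $\delta_1,\dots,\delta_K$ of the form above, and build $\psi$.
> 2. Guess a profile.
> 3. Check that its short word satisfies $\psi$, using Lemma 6.1.
> 4. Check that some candidate matches it, using Lemma 6.2 and Theorem 5.3.

**Lemma 6.3.** *Algorithm 1 has an accepting computation iff some run satisfies $\phi$. For every $\varepsilon>0$, it can be implemented in nondeterministic time $O(N^{2+\varepsilon})$.*

**Proof.** If the algorithm accepts, some candidate matches a profile whose short word satisfies $\psi$. This candidate satisfies $\psi$, so it is a run satisfying $\phi$. Conversely, the path and a profile of such a run pass both checks.

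A profile has $O(N^2\log N)$ bits. In its short word, each leaf of $\psi$ has at most $2K$ switches, at positions bounded by $O(N^3)$. These lists can be computed from the profile in time $\tilde O(N^2)$. Lemma 6.1 therefore applies with $E=O(N^2)$, and step 3 takes time $\tilde O(N^2)$. Theorem 5.3 with parameter $\varepsilon/3$ bounds step 4 by $O((N^2\log N)^{1+\varepsilon/3})$, which is $O(N^{2+\varepsilon})$. ∎

Unused counters can be added to the instances of Theorem 4.3. Together with Theorem 4.4, this determines the exponent.

**Theorem 6.4.** *For every fixed $d\ge2$ and every $\varepsilon>0$, the problem $\mathrm{MC}(\mathrm{PLTL}[\mathtt C],\mathcal{SL}_d)$ can be solved in nondeterministic time $O(N^{2+\varepsilon})$, and cannot be solved in nondeterministic time $O(N^{2-\varepsilon})$. The upper bound also holds for $d=1$.*

### 6.3 The case of one long cycle

Extending the upper bound to arbitrary cycles would have a consequence for propositional logic. This is so even for a single cycle, where model-checking is in PTime [8].

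**Proposition 6.5.** *Suppose model-checking $\mathrm{PLTL}[\mathtt C]$ over one-counter systems consisting of a single cycle is in nondeterministic time $O(N^c)$, with $c\ge1$. Then unsatisfiability of Boolean formulae $\Phi$ with $v$ variables is in nondeterministic time $2^{cv/3}|\Phi|^{O(1)}$.*

**Proof.** We may assume $v=3m$. Put $\ell=2^m$ and take a cycle $q_0,\dots,q_{\ell-1}$. The transition leaving $q_{\ell-1}$ adds $\ell$ to the counter, and all the others subtract 1. The run starts in $q_0$ with value $\ell$. Label $q_0$ with first, $q_{\ell-1}$ with last, and $q_s$ with $\mathrm{bit}_h$ whenever the $h$th bit of $s$ is 1.

Number the rounds of the cycle from 0. In round $j\ell+a$, with $0\le a<\ell$, the counter value at $q_s$ is $(j+1)\ell+a-s$. This is a multiple of $\ell$ iff $s=a$. Define
$$\mathrm{hit}=\bigvee_{0\le j<\ell}x=(j+1)\ell,\qquad\langle\alpha\rangle=(\neg\mathrm{last}\,\mathtt U\,\alpha)\vee(\neg\mathrm{first}\,\mathtt S\,\alpha).$$
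Let $\mathrm{hit}_h$ be the disjunction restricted to those $j$ whose $h$th bit is 1.

The formula $\langle\alpha\rangle$ says that $\alpha$ holds somewhere in the current round. Thus $\langle\mathrm{hit}\rangle$ holds iff $j<\ell$. In that case, the $h$th bits of $j$, $a$ and $s$ are given by $\langle\mathrm{hit}_h\rangle$, $\langle\mathrm{hit}\wedge\mathrm{bit}_h\rangle$ and $\mathrm{bit}_h$.

Substitute these $3m$ formulae for the variables of $\Phi$, obtaining $\widehat\Phi$. Every triple $(j,a,s)\in[0,\ell-1]^3$ occurs in the run. So $\mathtt G(\langle\mathrm{hit}\rangle\to\neg\widehat\Phi)$ holds iff $\Phi$ is unsatisfiable. The instance can be built in time $2^{v/3}|\Phi|^{O(1)}$. ∎

## 7. Conclusion

No algorithm for the model-checking problem of [8], deterministic or nondeterministic, runs in time $O(N^{2-\varepsilon})$. For systems with self-loops and any fixed number $d\ge2$ of counters, this bound has the right nondeterministic exponent. The table summarizes the results for $\mathrm{PLTL}[\mathtt C]$. The *exponent* is the infimum of all $c$ for which the problem is in nondeterministic time $O(N^c)$.

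| Class of systems | Exponent | Reference |
|---|---|---|
| $\mathcal{SL}_1$ | at most 2 | Theorem 6.4 |
| $\mathcal{SL}_d$, fixed $d\ge2$ | **exactly 2** | Theorem 6.4 |
| $\mathcal{CFS}$ and path schemas | at least 2, and finite | Theorem 4.4 and [8] |

The exact exponent remains open for one counter and for the whole class $\mathcal{CFS}$. For the latter, Proposition 6.5 shows that an exponent below 3 would certify unsatisfiability of arbitrary Boolean formulae exponentially faster than exhaustive search. Finally, our reduction uses one long binary constant, and we do not know whether the lower bound survives when all integers are written in unary.

## References

1. A. Adachi, S. Iwata, T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. *J. ACM* 31(2), 1984.
2. K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.
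3. C. Berkholz. Lower bounds for existential pebble games and $k$-consistency tests. *Log. Methods Comput. Sci.* 9(4), 2013.
4. M. Bozga, R. Iosif, F. Konečný. The complexity of reachability problems for flat counter machines with periodic loops. arXiv:1307.5321.
5. D. Chistikov, C. Haase. The taming of the semi-linear set. *ICALP*, 2016.
6. S. A. Cook. Short propositional formulas represent nondeterministic computations. *Inf. Process. Lett.* 26(5), 1988.
7. N. Decker, A. Pirogov. Flat model checking for counting LTL using quantifier-free Presburger arithmetic. arXiv:1901.05692.
8. S. Demri, A. K. Dhar, A. Sangnier. Taming Past LTL and flat counter systems. arXiv:1205.6584.
9. S. Demri, A. K. Dhar, A. Sangnier. On the complexity of verifying regular properties on flat counter systems. arXiv:1304.6301.
10. K. Gödel. Über formal unentscheidbare Sätze der Principia Mathematica und verwandter Systeme I. *Monatsh. Math. Phys.* 38, 1931.
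11. E. Grandjean. A nontrivial lower bound for an NP problem on automata. *SIAM J. Comput.* 19(3), 1990.
12. Y. Gurevich, S. Shelah. Nearly linear time. *Logic at Botik*, LNCS 363, 1989.
13. J. Hopcroft, W. Paul, L. Valiant. On time versus space. *J. ACM* 24(2), 1977.
14. R. Iosif, A. Sangnier. How hard is it to verify flat affine counter systems with the finite monoid property? arXiv:1605.05836.
15. E. Kopczyński, A. W. To. Parikh images of grammars: complexity and applications. *LICS*, 2010.
16. L. Kuhtz, B. Finkbeiner. Weak Kripke structures and LTL. *CONCUR*, 2011.
17. O. Maler, D. Nickovic. Monitoring temporal properties of continuous signals. *FORMATS/FTRTFT*, 2004.
18. C. P. Schnorr. Satisfiability is quasilinear complete in NQL. *J. ACM* 25(1), 1978.
19. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
20. J. Seiferas, M. Fischer, A. Meyer. Separating nondeterministic time complexity classes. *J. ACM* 25(1), 1978.
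21. L. Stockmeyer, A. Meyer. Word problems requiring exponential time. *STOC*, 1973.
22. S. Žák. A Turing machine time hierarchy. *Theor. Comput. Sci.* 26(3), 1983.
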